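\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\def\Rset{\mathbb R}
\def\Ball{\mathbb B}
\def\Prob{\mathbb P}
\def\Exp{\mathbb E}
\def\E{{\mathcal E}}
\def\G{{\mathcal G}}
\def\K{{\mathcal K}}
\def\vol{\mathrm{vol}}
\def\norm#1{\|#1\|}
\def\transpose#1{{}^t{#1}}
\newcommand{\midc}{\;;\;}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{Minimal penalty for the number of components of a Gaussian mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which logarithmic penalties select the true number of
components of a $d$-dimensional Gaussian mixture, with no prior bound on the
means, the covariance matrices or the number of components. Among the local
maxima of the likelihood whose components account for at least $k>d$ of the
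$n$ observations each, a penalty of $c\log n$ per component is consistent if
and only if $c>kd/(k-d)$. In particular, for $d\ge2$ the Bayesian information
criterion is consistent if and only if $k\ge d+5$. Below the threshold, the
selected number grows as an explicit power of $n$.
\end{abstract}
\begin{keyword} Gaussian mixture model; model selection; BIC; ellipsoid;
spurious local maximum\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

For $\mu\in\Rset^d$ and a positive definite $\Sigma\in\Rset^{d\times d}$, let
$\varphi_{\mu,\Sigma}$ be the Gaussian density with mean $\mu$ and covariance
matrix $\Sigma$. Its \emph{axes} $\sigma_1\le\dots\le\sigma_d$ are the square
roots of the eigenvalues of $\Sigma$. An \emph{$(N,d)$-\textsc{gmm}} is a
density $f=\sum_{j=1}^Np_j\varphi_{\mu_j,\Sigma_j}$ with positive weights $p_j$
of sum $1$. Throughout, $X_1,X_2,\dots$ are independent observations from an
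$(N_0,d)$-\textsc{gmm} $f_0$ with distinct components, and
$\ell_n(f):=\sum_{i\le n}\log f(X_i)$. The problem is to find $N_0$.

For $N\ge2$ the function $\ell_n$ is unbounded, so one works with its local
maxima in the parameters $(p_j,\mu_j,\Sigma_j)$. Some of these spend a
component on a few nearly coplanar observations, and are customarily rejected
as \emph{spurious}~\cite{Day,MP}. For an integer $k\ge d+1$, we call a
\textsc{gmm} \emph{$k$-admissible} if $np_j\ge k-1/2$ for all $j$, that is, if
every cluster size $np_j$ rounds to at least $k$. Let $M_n(N)$ be the supremum
of $\ell_n$ over the $k$-admissible local maxima with $N$ components ($-\infty$
if there is none), and let $\hat N_n$ be any maximizer of
\begin{align}
M_n(N)-cN\log n\qquad(1\le N\le n).\label{crit}
\end{align}
The Bayesian information criterion (\textsc{bic})~\cite{Schwarz}, the standard
choice in model-based clustering~\cite{FR}, is the case $c=(d+1)(d+2)/4$.

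With this selection problem in view, Akama and Irie~\cite{AI} proved that
ellipsoids have \textsc{vc} dimension $(d^2+3d)/2$, and bounded from below the
\textsc{vc} dimension that structural risk minimization would charge to an
$(N,d)$-\textsc{gmm}. The consistency theorems for penalized likelihood that we
know do not reach their unrestricted model. Leroux~\cite{Leroux} excludes only
underestimation. Keribin~\cite{Keribin} proves the consistency of \textsc{bic}
for regular families with a compact parameter set and a known bound on $N_0$.
Gassiat and van Handel~\cite{GvH1,GvH2} remove the bound on $N_0$ for location
mixtures, and show that the minimal penalty has order $\log\log n$ if the
locations lie in a compact set; they treat unbounded Gaussian means by a slowly
growing sieve. See \cite{GN} for recent minimax results on location mixtures,
\cite{MM} for oracle inequalities with bounded parameters,
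\cite{Hathaway,CT} for ways to bound the likelihood when $N$ is given, and
\cite{KS} for the effect of spurious maxima on selection in practice.

In Section~\ref{sec:select}, we prove:
\begin{theorem}\label{main}
Let $d\ge1$, $k\ge d+1$ and $c_k:=kd/(k-d)$. For every $f_0$:
\begin{enumerate}
\item if $c>c_k$, then almost surely $\hat N_n=N_0$ for all large $n$;
\item if $c=c_k$, then $\liminf_n\Prob(\hat N_n>N_0)>0$;
\item if $0<c<c_k$, then almost surely
\[
\frac{\log\hat N_n}{\log n}\longrightarrow\min\{1,\gamma\},\qquad
\gamma:=d-\frac{c(k-d)}{k}.
\]
\end{enumerate}
The same holds if $M_n(N)$ is taken over all $k$-admissible stationary points
of $\ell_n$, that is, fixed points of the \textsc{em} algorithm.
\end{theorem}

\begin{corollary}\label{cor:bic}
For $d\ge2$, \textsc{bic} is consistent if and only if $k\ge d+5$. For $d=1$,
it is consistent if and only if $k\ge4$. If no local maximum is rejected, then
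almost surely \textsc{bic} selects at least $n^{1/4-o(1)}$ components for $d=1$,
and $n^{1-o(1)}$ components for $d\ge2$.
\end{corollary}

The main step is an inequality for arbitrary mixtures, stationary or not. Put
$v(\Sigma):=\prod_{i=1}^d\min\{\sigma_i,1\}$ and $\log_+:=\max\{\log,0\}$. In
Section~\ref{sec:upper}, we prove:
\begin{theorem}\label{thm:upper}
There is a constant $C_d$ such that almost surely, for all large $n$, every
$(N,d)$-\textsc{gmm} $f$ with $N\le n$ satisfies
\[
\ell_n(f)-\ell_n(f_0)\le
\sum_{j=1}^N\log_+\frac1{N\,v(\Sigma_j)^d}+C_d\,N\log\log n .
\]
\end{theorem}
The exponent $d$ cannot be lowered, as one sees by flattening a component onto
the hyperplane through $d$ observations. The inequality also shows that small
penalties suffice once thin components are charged for or forbidden.

\begin{corollary}\label{cor:loglog}
Let $M'_n(N)$ be the supremum of $\ell_n(f)+d\sum_j\log v(\Sigma_j)$ over all
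$(N,d)$-\textsc{gmm}s. Alternatively, let it be the supremum of $\ell_n(f)$
under a fixed positive lower bound on the axes that $f_0$ satisfies. If
$a_n/\log\log n\to\infty$ and $a_n/n\to0$, then almost surely, for all large
$n$, the only maximizer of $M'_n(N)-Na_n$ over $N\le n$ is $N_0$.
\end{corollary}

Several familiar ideas enter the proofs: code lengths as penalties~\cite{BC},
a correction that depends on the scale~\cite{DS}, polynomial approximation of
Gaussian mixtures~\cite{GvdV}, and local entropy on dyadic blocks of sample
sizes~\cite{GvH1}. The count of flat tuples in Section~\ref{sec:lower} is akin
to the count of small random triangles in~\cite{GJ}.

\section{Small ellipsoids}\label{sec:ellipsoids}

Given $n$, let $m$ be the power of two with $m/2<n\le m$, and put
\[
L:=\log m,\qquad\tau:=e^{-L^2},\qquad\Lambda_n(f):=\ell_n(f)-\ell_n(f_0).
\]
We always assume that $m$ is large. \emph{Eventually} means ``almost surely,
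for all large $n$.'' By the Borel--Cantelli lemma, events that depend only on
$m$ and have probability $O(L^{-2})$ eventually do not occur. The letter $C$
denotes positive constants independent of $n$, $N$ and $f$. The closed ball of
radius $r$ about the origin is $\Ball_r$. Eventually
$X_1,\dots,X_m\in\Ball_L$, and $f_0\ge e^{-CL^2}$ on $\Ball_L$.

\begin{lemma}\label{lem:hull}
For fixed $k\ge d+1$, the convex hull of $X_1,\dots,X_k$ has volume at most $w$
with probability at most $Cw^{k-d}$. Eventually, any $k$ of $X_1,\dots,X_m$ have
a convex hull of volume at least $m^{-k/(k-d)}L^{-2}$.
\end{lemma}

\begin{proof}
The simplex on $X_1,\dots,X_{d+1}$ has volume $h_1\cdots h_d/d!$, where $h_i$ is
the distance of $X_{i+1}$ from the affine hull of its predecessors. Orthogonal
projections of $f_0$ have uniformly bounded densities. So, conditionally on the
predecessors, $\Prob(h_d\le t)\le Ct$, and $\Exp(1/h_i)\le C$ for $i<d$, where
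the codimension is at least $2$. This proves the first claim for $k=d+1$.

For general $k$, take a simplex of largest volume on the $k$ points. The other
$k-d-1$ points have barycentric coordinates in $[-1,1]$, so they lie in a region
of volume at most $Cw$ determined by the simplex. Sum over the choices of the
simplex. The second claim follows by a union bound.\qed
\end{proof}

\begin{lemma}\label{lem:stat}
Fix $k\ge d+1$ and $b>1$. Eventually, every stationary point $f$ of $\ell_n$ has
the following properties.
\begin{enumerate}
\item If $f$ is $k$-admissible, then $v(\Sigma_j)\ge m^{-k/(k-d)}L^{-C}$ for all
$j$. In particular all axes are at least $\tau$.
\item If $f$ is $k$-admissible, then at most $L^Cm^{k-b(k-d)}$ components have
$v(\Sigma_j)<m^{-b}$.
\item If some axis of $f$ is less than $\tau$, then $\Lambda_n(f)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a component $p\varphi_{\mu,\Sigma}$, and put
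$r_i:=p\varphi_{\mu,\Sigma}(X_i)/f(X_i)\le1$ and $z_i:=\Sigma^{-1/2}(X_i-\mu)$.
The likelihood equations are
\begin{align}
\sum_ir_i=np,\qquad\sum_ir_iz_i=0,\qquad
\sum_ir_iz_i\transpose{z_i}=npI.\label{em}
\end{align}
Let $A:=\{i\midc\norm{z_i}^2\le2dk\}$. If $np\ge k-1/2$, Markov's inequality
gives
\begin{align}
\sum_{i\in A}r_i\ge np\Bigl(1-\frac1{2k}\Bigr)\ge k-1+\frac1{4k}.\label{mass}
\end{align}
Thus $|A|\ge k$. The points indexed by $A$ lie in a box with sides
$2L\min\{\sigma_i,1\}$, of volume $(2L)^dv(\Sigma)$. So (1) follows from
Lemma~\ref{lem:hull}.

For (2), fix $k'>d$ with $k'/(k'-d)<b$. If $v(\Sigma)<m^{-b}$, then $|A|<k'$ by
Lemma~\ref{lem:hull}, and by \eqref{mass} some $k$ indices in $A$ have
$r_i\ge1/(4kk')$. For each $i$ the numbers $r_i$ of all components add up to
$1$, so one $k$-tuple arises from at most $4kk'$ components. By
Lemma~\ref{lem:hull} and Markov's inequality, eventually at most
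$L^Cm^{k-b(k-d)}$ $k$-tuples have a convex hull of volume at most
$(2L)^dm^{-b}$.

For (3), take the component with the smallest axis $\sigma<\tau$. The points
with $\norm{z_i}\le\sigma^{-1/2}$ lie in a slab of width $2\sqrt\tau$, so there
are at most $d$ of them. Their $z_i$ lie on a hyperplane $\transpose{u}z=\beta$
with $\norm u=1$ and $|\beta|\le\sigma^{-1/2}$. By \eqref{em},
\[
1\le\sum_i\frac{r_i}{np}(\transpose{u}z_i-\beta)^2
\le\frac4n\sum_{\norm{z_i}>\sigma^{-1/2}}
\frac{\varphi_{\mu,\Sigma}(X_i)}{f(X_i)}\norm{z_i}^2 .
\]
So some $i$ in the last sum has
$f(X_i)\le4\sigma^{-d}\norm{z_i}^2e^{-\norm{z_i}^2/2}\le e^{-1/(4\sigma)}$.
Since $f\le\sigma^{-d}$ everywhere,
$\ell_n(f)\le nd\log(1/\sigma)-1/(4\sigma)\le-n^2<\ell_n(f_0)$.\qed
\end{proof}

\begin{lemma}\label{lem:fat}
For a \textsc{gmm} $f$, let $f'$ be obtained by raising every axis less than
$\tau$ to $\tau$. Eventually, for all $f$,
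\[
\ell_n(f)\le\ell_n(f')+d\sum_j\log\frac{v(\Sigma'_j)}{v(\Sigma_j)}.
\]
\end{lemma}

\begin{proof}
Consider a component $\varphi$ with $t:=\tau/\sigma_1>1$. We have
$\varphi/\varphi'\le v(\Sigma')/v(\Sigma)$ everywhere. At distance at least
$\sqrt d\,\tau$ from the hyperplane through the mean normal to the shortest
axis, $\varphi/\varphi'\le t^de^{-d(t^2-1)/2}\le1$. By Lemma~\ref{lem:hull}, at
most $d$ observations are closer to that hyperplane. Finally, $f(X_i)/f'(X_i)$
is at most the product of $v(\Sigma'_j)/v(\Sigma_j)$ over the components to
whose hyperplanes $X_i$ is that close.\qed
\end{proof}

The next lemma says that there are about $v^{-d}$ essentially different
ellipsoids of volume $v$ in a bounded region. Let $\mathcal T$ be the set of
affine maps $y\mapsto a+Gy$ with $\norm a\le L$ and all singular values of $G$
in $[\tau,L^2]$.

\begin{lemma}\label{lem:net}
There is a finite class $\E$ of ellipsoids of volume at least $\tau^d/C$ such
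that $\sum_{E\in\E}\vol(E)^d\le L^C$, and for every $T\in\mathcal T$ some
$E\in\E$ satisfies $T(\Ball_1)\subseteq E\subseteq T(\Ball_{12})$. Here $C$
depends only on $d$.
\end{lemma}

\begin{proof}
Let $U$ be the set of affine maps that move each point of $\Ball_1$ by at most
$1/4$. For $S\in U$ we have $\Ball_{1/2}\subseteq S(\Ball_1)\subseteq\Ball_{5/4}$.
Take a maximal family of maps $T_\alpha=(a_\alpha,G_\alpha)\in\mathcal T$ for
which the sets $T_\alpha U$ are disjoint, and let $\E$ consist of the ellipsoids
$T_\alpha(\Ball_4)$. For $T\in\mathcal T$, the set $TU$ meets some $T_\alpha U$.
Then $T_\alpha^{-1}T$ and its inverse both map $\Ball_{1/2}$ into $\Ball_{5/4}$.
Hence they map $\Ball_1$ into $\Ball_4$ and $\Ball_4$ into $\Ball_{12}$, which
gives the inclusions.

In the coordinates $(a,G)$, the set $T_\alpha U$ has Lebesgue measure
$|\det G_\alpha|^{d+1}\vol(U)$, and on it $|\det G|$ is within a factor $2^d$ of
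$|\det G_\alpha|$. Therefore
\[
\sum_\alpha|\det G_\alpha|^d\le C\int\frac{da\,dG}{|\det G|},
\]
where the integral is over $\norm a,\norm G\le2L^2$ and
$|\det G|\ge(\tau/2)^d$. The first part of the proof of Lemma~\ref{lem:hull},
applied to the origin and $d$ standard Gaussian vectors, shows that
$\{G\midc\norm G\le1,\ |\det G|\le t\}$ has measure at most $Ct$. After
rescaling, each of the $O(L^2)$ dyadic ranges of $|\det G|$ thus contributes at
most $L^C$.\qed
\end{proof}

\section{An upper bound of likelihood of GMMs}\label{sec:upper}

We will prove Theorem~\ref{thm:upper}. In this section $C$ depends only on $d$.
We use two classical facts. By Ville's inequality~\cite{Ville}, a nonnegative
supermartingale starting at $1$ ever reaches $e^t$ with probability at most
$e^{-t}$. By Warren's theorem~\cite{Warren}, $r\ge D$ real polynomials of degree
at most $K$ in $D$ variables take at most $(4eKr/D)^D$ sign patterns in
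$\{-1,1\}^r$.

Covering bounds like the following are well known~\cite{YC}. We need one that is
free of the ambient dimension, and obtain it by Dudley's random separation
argument~\cite{Dudley}.

\begin{lemma}\label{lem:cover}
Let $P$ be a polynomial map of degree at most $K$ from $\Rset^D$ to a Euclidean
space, and let $0<\eta\le1$. The part of $P(\Rset^D)$ in the unit ball can be
partitioned into at most $(CK/\eta)^{2D}$ sets of diameter at most $\eta$.
\end{lemma}

\begin{proof}
It suffices to bound the size $J$ of an $\eta$-separated subset. For two of its
points $y,y'$, the angle between $(y,1)$ and $(y',1)$ is at least $\eta/2$. So
an affine function with independent standard Gaussian coefficients has opposite
signs at them with probability at least $\eta/7$. Hence some
$r:=\max\{D,\lceil14\eta^{-1}\log J\rceil\}$ affine functions give the $J$ points
distinct sign patterns without zeros. Put $x:=D^{-1}\log J$. Warren's theorem
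yields $e^x\le4eK(2+14x/\eta)\le CK\eta^{-1}e^{x/2}$.\qed
\end{proof}

Put $\delta:=L^{-2}$. For a list $\mathbf E=(E_j)$ of at most $N$ ellipsoids, let
$\G(\mathbf E)$ be the class of functions
\[
g=(1-\delta)\sum_j1_{E_j}e^{-q_j}+\delta f_0
\]
such that $\int g\le1$ and each $q_j$ is a polynomial of degree at most $2$ with
$|q_j|\le L^5$ on $E_j$. For $g\ge0$ with $\int g\le1$, write
\[
H(g):=2-2\int\sqrt{gf_0}=\int\bigl(\sqrt g-\sqrt{f_0}\bigr)^2+\Bigl(1-\int g\Bigr).
\]
Once the ellipsoids are fixed, all remaining parameters cost only $\log L$ each,
however the ellipsoids overlap:

\begin{lemma}\label{lem:local}
Let $0\le t\le NL^3$. With probability at least $1-3e^{-t}$, all
$n\in(m/2,m]$ and $g\in\G(\mathbf E)$ satisfy
\begin{align}
\Lambda_n(g)&\le-nH(g)+3NL^3,\label{crude}\\
\Lambda_n(g)&\le t+CN\log L.\label{fine}
\end{align}
How large $m$ has to be does not depend on $N$, $\mathbf E$ or $t$.
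\end{lemma}

\begin{proof}
The tuple $(q_j)$ has at most $D:=N\binom{d+2}2$ coefficients. Give it the norm
$\max_j\sup_{E_j}|q_j|$. For $0<\varepsilon\le1$, the class splits into at most
$(CL^5/\varepsilon)^D$ \emph{$\varepsilon$-cells} of diameter at most
$\varepsilon$. Two functions in one cell have ratio at most $e^\varepsilon$.

For fixed $g$, the process $\exp\bigl((\Lambda_n(g)+nH(g))/2\bigr)$ is a
supermartingale. Within a $(1/m)$-cell, $\Lambda_n+nH$ varies by at most $3$.
There are at most $e^{CNL}$ such cells. So, by Ville's inequality, \eqref{crude}
fails with probability at most $e^{-NL^3}$. Given \eqref{crude}, it remains to
prove \eqref{fine} for those $g$ with
\[
H(g)\le\rho^2:=6NL^3/m,
\]
and from now on we consider only these.

Put $\eta:=L^{-d-4}$ and $K:=\lceil L\rceil$. In each nonempty $\eta$-cell fix a
member $g_*$, with polynomials $q_{*j}$. For $g$ in the cell, define $\tilde g$
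by replacing $e^{-q_j}$ with $e^{-q_{*j}}\sum_{r\le K}(q_{*j}-q_j)^r/r!$. Then
$|g-\tilde g|\le m^{-3}g_*$. The function $\tilde g-g_*$ is a polynomial of
degree $K$ in the coefficients of $(q_j)$, with values in a linear space $V$ of
dimension at most $N(2K+1)^d$. Give $V$ the Euclidean norm
$\norm h_*^2:=\int h^2/g_*$. Since $g\le eg_*$, we have
$\int(g-g_*)^2/g_*\le C\int(\sqrt g-\sqrt{g_*})^2\le C\rho^2$, and so
$\norm{\tilde g-g_*}_*\le C\rho$.

By Lemma~\ref{lem:cover}, and because $1-\rho^2\le\int g\le1$, we can split the
cells into at most $L^{CN}$ \emph{pieces} in total, such that
\[
\norm{\tilde g-\tilde g'}_*\le\eta\rho,\qquad
\Bigl|\int g-\int g'\Bigr|\le\eta\rho^2
\]
for $g,g'$ in one piece. Fix a member $g'$ of each piece. As $e^{\Lambda_n(g')}$
is a supermartingale, all of these satisfy \eqref{fine} except with probability
$e^{-t}$.

Now let $g$ be in the piece of $g'$, and put $u:=(\tilde g-\tilde g')/g'$. By
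$\log x\le x-1$,
\begin{align}
\Lambda_n(g)-\Lambda_n(g')\le1+\sum_{i\le n}u(X_i).\label{diff}
\end{align}
We have $|u|\le3\eta$ and $\int u^2g'\le3\eta^2\rho^2$. Since
$g'\ge\delta f_0$, also $\int(f_0-g')^2/g'\le4\rho^2/\delta$. So the
Cauchy--Schwarz inequality gives
\[
\Exp u(X_1)=\int ug'+\int u(f_0-g')
\le\eta\rho^2+2m^{-3}+4\eta\rho^2L\le CN/m .
\]
To bound the centered sum, put $s:=NL^{d+4}=N/\eta$. The function $u/(3\eta)$
belongs to the symmetric convex body
\[
Y:=\{y\in V/g'\midc\sup|y|\le1,\ m\,\Exp y(X_1)^2\le2s\},
\]
again because $f_0\le g'/\delta$. For fixed $y\in Y$, the inequality
$e^y\le1+y+y^2$ and Ville's inequality show that
$\sum_{i\le n}(y(X_i)-\Exp y(X_1))\le3s$ for all $n\le m$, except with
probability $e^{-s}$. The body $Y$ has a $(1/2)$-net of size at most
$5^{\dim V}$ in its own norm, and the maximum of a linear functional on $Y$ is
at most twice its maximum on the net. Thus, except with probability
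\[
L^{CN}\,5^{N(2K+1)^d}e^{-s}\le e^{-NL^3},
\]
the centered sum of $u$ is at most $18\eta s=18N$, for all pieces, all $g$ and
all $n\le m$. Then \eqref{diff} is at most $CN$.\qed
\end{proof}

The proof of Theorem~\ref{thm:upper} is as follows. Let $Z=L^C$ be the bound on
the sum in Lemma~\ref{lem:net}. For $E\in\E$, and for a multiset $\mathbf E$ of
at most $N$ members of $\E$, put
\[
\omega_N(E):=\tfrac12\min\{1,N\vol(E)^d/Z\},\qquad
t_N(\mathbf E):=\sum_j\log\frac1{\omega_N(E_j)}+2N+2\log L .
\]
Then $0\le t_N(\mathbf E)\le CNL^2$. The sum of $\prod_j\omega_N(E_j)$ over all
multisets is $\prod_E(1-\omega_N(E))^{-1}\le e^N$. Hence
$\sum_N\sum_{\mathbf E}e^{-t_N(\mathbf E)}\le L^{-2}$. So eventually
\eqref{crude} and \eqref{fine} hold with $t=t_N(\mathbf E)$, for all $N$ and
$\mathbf E$ at once.

Let $f$ be an $(N,d)$-\textsc{gmm} with $N\le n$. A component changed in
Lemma~\ref{lem:fat} still has $Nv(\Sigma'_j)^d<1$, so that lemma lets us assume
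that all axes are at least $\tau$. Write a weighted component as $e^{-q}$, where
\[
q(x)=\tfrac12\norm{\Sigma^{-1/2}(x-\mu)}^2+\beta,\qquad\beta\ge-dL^2,
\]
and let $\Omega:=\{x\in\Ball_L\midc q(x)\le L^3\}$. If $\Omega$ is empty, discard
the component. Otherwise take $x_*\in\Omega$, and put $T(y):=x_*+L^2Gy$, where
$G$ has the eigenvectors of $\Sigma$ and the eigenvalues $\min\{\sigma_i,1\}$.
Then $T\in\mathcal T$. On $\Omega$ we have
$\norm{\Sigma^{-1/2}(x-\mu)}\le2L^{3/2}$, and therefore
$\norm{G^{-1}(x-x_*)}^2\le16L^3+4L^2\le L^4$. So $\Omega\subseteq T(\Ball_1)$.
On $T(\Ball_{12})$ we have $\norm{\Sigma^{-1/2}(x-\mu)}\le13L^2$, and
$\beta\le q(x_*)\le L^3$. Thus Lemma~\ref{lem:net} provides $E\in\E$ with
$\Omega\subseteq E$, $\vol(E)\ge v(\Sigma)$ and $|q|\le L^5$ on $E$.

These pairs $(E,q)$ define a function $g\in\G(\mathbf E)$ with
$g\le\bar f:=(1-\delta)f+\delta f_0$. On $\Ball_L$ we have
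$\bar f-g\le Ne^{-L^3}\le\bar f/m$. Since $\bar f\ge f^{1-\delta}f_0^\delta$,
\begin{align}
(1-\delta)\Lambda_n(f)\le\Lambda_n(g)+2\le t_N(\mathbf E)+CN\log L.\label{last}
\end{align}
The right-hand side is at most $CNL^2$, so division by $1-\delta$ adds at most
$CN$. Finally,
$\log(1/\omega_N(E_j))\le\log_+\bigl(1/(Nv(\Sigma_j)^d)\bigr)+C\log L$.\qed

\medskip
In this proof $H(g)\ge H(\bar f)\ge H(f)-2\sqrt\delta$. So \eqref{crude} and the
first inequality of \eqref{last} also give:
\begin{corollary}\label{cor:hell}
Fix $N_1$. Almost surely, $\Lambda_n(f)\le-nH(f)+o(n)$ uniformly over the
\textsc{gmm}s with at most $N_1$ components and all axes at least $\tau$.
\end{corollary}

\section{A lower bound of likelihood of local maxima}\label{sec:lower}

In this section we let the weights be arbitrary positive numbers, and consider
$\Phi_n(f):=\ell_n(f)-n\int f$. Scaling the weights shows that a local maximum
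of $\Phi_n$ has $\int f=1$. It is therefore a local maximum of $\ell_n$ among
\textsc{gmm}s.

Distinct Gaussian densities are linearly independent~\cite{YS}. So we can fix a
small closed ball $\K_0$ about the parameter $\theta_0$ of $f_0$ on which
$f_\theta=f_0$ only at $\theta_0$. On $\K_0$ we have
$|\log f_\theta(x)|\le C(1+\norm x^2)$. By the uniform law of large numbers,
almost surely and uniformly on $\K_0$,
\begin{align}
\frac{\Phi_n(f_\theta)-\Phi_n(f_0)}n\longrightarrow
\int f_0\Bigl(\log\frac{f_\theta}{f_0}-\frac{f_\theta}{f_0}+1\Bigr),\label{ulln}
\end{align}
and the limit is continuous and negative for $\theta\ne\theta_0$. Let $\hat f_n$
maximize $\Phi_n$ on $\K_0$. Eventually it is an interior point, and so a
$k$-admissible local maximum with $\Lambda_n(\hat f_n)\ge0$.

\begin{lemma}\label{lem:regular}
For every $N_1$ there are $\varepsilon,v_0>0$ for which eventually the following
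holds. Let a \textsc{gmm} $f$ have at most $N_1$ components, all axes at least
$\tau$, and $\Lambda_n(f)\ge-\varepsilon n$. Then at least $N_0$ components have
$v(\Sigma_j)\ge v_0$. If $f$ has exactly $N_0$ components, then
$\ell_n(f)\le\ell_n(\hat f_n)$.
\end{lemma}

\begin{proof}
Consider a sequence of \textsc{gmm}s with at most $N_1$ components and $H\to0$.
It converges to $f_0$ in total variation. Pass to a subsequence on which the
weights converge. The components with positive limiting weight are tight, so on
a further subsequence they converge to Gaussian laws, which are dominated by a
multiple of $f_0$ and thus nondegenerate. By linear independence, the limits are
exactly the components of $f_0$, with the right total weights.

Hence, if $H(f)$ is small enough, $f$ has a component close to each component of
$f_0$; and if it has only $N_0$ components, its parameter lies in $\K_0$ after
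relabeling. By Corollary~\ref{cor:hell}, eventually $H(f)\le2\varepsilon$.\qed
\end{proof}

To construct spurious maxima, fix $0\le a<1$ and $0<\zeta\le1$, and put
\[
w:=\zeta m^{-(k-a)/(k-d)},\qquad J:=\lceil m^a/L\rceil .
\]
Note that $mw=\zeta m^{-(d-a)/(k-d)}$ tends to $0$ as a power of $m$. Call a
$k$-element subset of $\{X_1,\dots,X_{m/2}\}$ \emph{flat} if it lies in
$\Ball_1$, its convex hull has volume at most $w$, and any $d$ of its points
span a simplex of $(d-1)$-volume at least $\kappa$. Here $\kappa=\kappa(d,k)>0$
is a small constant, and the last condition is void for $d=1$. A flat set lies
within $Cw$ of the hyperplane through any $d$ of its points. Call it
\emph{isolated} if it meets no other flat set, and no further point among
$X_1,\dots,X_m$ is within $wL^2$ of the hyperplane through its first $d$ points.

\begin{lemma}\label{lem:flat}
If $a>0$, eventually there are at least $J$ isolated flat sets. If $a=0$, the
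probability that there is one has a positive lower limit.
\end{lemma}

\begin{proof}
A given $k$-tuple is flat with probability at most $Cw^{k-d}$. It is also flat
with probability at least $w^{k-d}/C$. To see this, fix $k$ reference points in
$\Ball_{1/2}$ on a hyperplane, any $d$ of them affinely independent. Ask every
observation to be near its reference point, and the last $k-d$ to be within
$w/C$ of the hyperplane through the first $d$. Thus the number $S$ of flat sets
has mean $\lambda$ of order $m^kw^{k-d}=\zeta^{k-d}m^a$.

Condition on the points of one flat set. The expected number of flat sets that
share exactly $j$ points with it, for $1\le j<k$, is at most
$Cm^{k-j}w^{k-\max\{j,d\}}$. This is at most $C\lambda/m$ for $j\le d$, and at
most $Cmw$ for $j>d$. The expected number of further points within $wL^2$ of its
hyperplane is at most $CmwL^2$. All these bounds are $O(m^{-\varepsilon})$ for
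some $\varepsilon>0$. So $S$ has variance at most $2\lambda$, and the number $S'$
of flat sets that are not isolated has mean $O(\lambda m^{-\varepsilon})$.

If $a>0$, the inequalities of Chebyshev and Markov give
$S-S'\ge\lambda/4\ge J$ except with probability $O(m^{-a}+m^{-\varepsilon})$. If
$a=0$, then $\Prob(S\ge1)\ge\lambda^2/(\lambda^2+2\lambda)$, while
$\Prob(S'\ge1)\to0$.\qed
\end{proof}

\begin{lemma}\label{lem:spurious}
Eventually, whenever there are $J$ isolated flat sets, there is a $k$-admissible
local maximum $f$ with $N_0+J$ components and
\[
\ell_n(f)\ge\ell_n(\hat f_n)
+J\Bigl(\frac{k(d-a)}{k-d}\,L+k\log\frac1\zeta-C\Bigr),
\]
where $C$ does not depend on $\zeta$.
\end{lemma}

\begin{proof}
Let the sets be $A_1,\dots,A_J$; they are disjoint. The empirical covariance
matrix $S_j$ of $A_j$ satisfies $m^{-C}\le\sqrt{\det S_j}\le Cw$, where the lower
bound comes from Lemma~\ref{lem:hull}. Use affine coordinates in which $A_j$ has
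mean $0$ and covariance matrix $I$, and let $\psi_j$ be the component with weight
$s/n$ whose mean and covariance matrix in these coordinates are $\mu$ and
$\Sigma$. Let $(s,\mu,\Sigma)$ range over the closed ball $\K_j$ of radius $1/2$
about $(k,0,I)$. Choose $f=f_\theta+\sum_j\psi_j$ to maximize $\Phi_n$ on the
compact set $\K_0\times\K_1\times\dots\times\K_J$. We claim that $f$ is an
interior point.

On this compact set, $\psi_j\ge1/(Cmw)$ at the points of $A_j$. At every other
observation $\psi_j\le m^Ce^{-L^4/C}$, because $A_j$ is isolated and the standard
deviation of $\psi_j$ normal to the hyperplane is at most $Cw$. Also
$e^{-CL^2}\le f_\theta\le C$ at all observations.

So, as a function of the $j$-th block of parameters alone, $\Phi_n$ equals a
constant plus
\[
k\log s-s-\frac k2\bigl(\log\det\Sigma+\mathrm{tr}\,\Sigma^{-1}
+\transpose\mu\Sigma^{-1}\mu\bigr)+O(mw+m^{-1}),
\]
uniformly in $j$ and in the other blocks. The explicit part does not depend on
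$n$, and has its unique maximum at $(k,0,I)$. Hence the $j$-th block of $f$ is
interior. As a function of $\theta$ alone, $\Phi_n$ equals a constant plus
$\Phi_n(f_\theta)+O(J)$, since $\log f_\theta$ is bounded on $\Ball_1$. As
$J=o(n)$, \eqref{ulln} shows that $\theta$ is interior too.

Thus $f$ is a local maximum, and it is $k$-admissible because $s\ge k-1/2$.
Compare it with the point given by $\hat f_n$ and the centers of the $\K_j$. At
that point the density is at least $\hat f_n$ everywhere and at least
$\hat f_n/(Cmw)$ on each $A_j$, and the total mass is $1+kJ/n$. So
$\Phi_n(f)\ge\Phi_n(\hat f_n)+J\bigl(k\log(1/(mw))-C\bigr)$, which is the
assertion.\qed
\end{proof}

\section{The selected number of components}\label{sec:select}

We will prove Theorem~\ref{main}. The upper bounds below hold for all
$k$-admissible stationary points, and the lower bounds are attained by local
maxima, so both versions are proved together. Write
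$R_n(N):=M_n(N)-\ell_n(f_0)$. By Lemmas~\ref{lem:stat}(1) and~\ref{lem:regular},
eventually
\begin{align}
M_n(N_0)=\ell_n(\hat f_n),\qquad R_n(N_0)\ge0,\qquad
R_n(N)\le-\varepsilon n\quad(N<N_0).\label{base}
\end{align}
In particular $\hat N_n\ge N_0$. By Lemma~\ref{lem:stat}(1), each component
contributes at most $c_kL+C\log L$ to the bound of Theorem~\ref{thm:upper}. So
eventually, for all $N$,
\begin{align}
R_n(N)\le N(c_kL+C\log L).\label{all}
\end{align}

Let $c>c_k$. By \eqref{all}, there is $N_1$ such that eventually
$R_n(N)<c(N-N_0)\log n$ for all $N>N_1$. If $N_0<N\le N_1$ and
$\Lambda_n(f)\ge0$, then by Lemma~\ref{lem:regular} at least $N_0$ components of
$f$ contribute only $C\log L$. Hence
$R_n(N)\le(N-N_0)c_kL+C\log L<c(N-N_0)\log n$ for these $N$ too. Together with
\eqref{base}, this proves (1).

Let $c=c_k$. Take $a=0$, so that $J=1$, and fix $\zeta$ with $k\log(1/\zeta)$
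larger than the constant of Lemma~\ref{lem:spurious}. By Lemmas~\ref{lem:flat}
and~\ref{lem:spurious} and by \eqref{base}, the probability that
$M_n(N_0+1)>M_n(N_0)+c\log n$ has a positive lower limit. This proves (2).

Let $0<c<c_k$. Take $\zeta=1$ and $0<a<\min\{1,\gamma\}$, so that
$k(d-a)/(k-d)>c$. Comparing \eqref{crit} at $\hat N_n$ and at $N_0+J$, we get
from the same two lemmas that eventually
\begin{align}
R_n(\hat N_n)\ge JL/C\ge m^a/C.\label{many}
\end{align}
By \eqref{all}, $\hat N_n\ge m^a/(CL)$. This is the lower bound in (3).

The upper bound is trivial if $\gamma\ge1$. Otherwise take $\gamma<a'<a<1$, and
put $b:=(k-a')/(k-d)>1$. Consider a $k$-admissible stationary point with
$N\ge m^a$ components. By Lemma~\ref{lem:stat}(2), those with
$v(\Sigma_j)<m^{-b}$ contribute at most $L^Cm^{a'}=o(N)$ in total to the sum in
Theorem~\ref{thm:upper}. Each of the others contributes at most $c'L$, where
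\[
c':=db-a'=\frac{k(d-a')}{k-d}<c .
\]
So $R_n(N)\le N(c'L+C\log L)<c(N-N_0)\log n$, and eventually
$\hat N_n<m^a$.\qed

\medskip
The proof of Corollary~\ref{cor:bic} is as follows. For $c=(d+1)(d+2)/4$, the
condition $c>c_k$ reads
\[
k>d+\frac{4d^2}{d^2-d+2}.
\]
The fraction equals $2$ for $d=1$, and lies in $[4,5)$ for $d\ge2$. If no local
maximum is rejected, \eqref{many} remains valid with $k=d+1$, for which
$\gamma=(3d-2)/4$. In place of \eqref{all}, Lemma~\ref{lem:stat}(3) and
Theorem~\ref{thm:upper} give $R_n(N)\le CNL^2$. So eventually
$\hat N_n\ge m^a/(CL^2)$ for each $a<\min\{1,\gamma\}$.\qed

\medskip
For Corollary~\ref{cor:loglog}, note that both definitions give
$M'_n(N_0)\ge\ell_n(f_0)-C$. For $N>N_0$, Theorem~\ref{thm:upper} gives
$M'_n(N)\le\ell_n(f_0)+CN\log\log n$, and $N\le(N_0+1)(N-N_0)$. For $N<N_0$,
Lemmas~\ref{lem:fat} and~\ref{lem:regular} give
$M'_n(N)\le\ell_n(f_0)-\varepsilon n$. The two conditions on $a_n$ now exclude
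every $N\ne N_0$.\qed

\section{Conclusion}

The number of parameters and the \textsc{vc} dimension of ellipsoids both suggest
a penalty of order $d^2\log n$ per component. In our proof, the number of
parameters affects only the term of order $\log\log n$. The leading term
$kd/(k-d)$ is the product of two geometric exponents: there are about $v^{-d}$
ellipsoids of volume $v$, and the smallest one that contains $k$ observations
has volume about $n^{-k/(k-d)}$.

The proof of Theorem~\ref{main}(1) applies to any collection of $k$-admissible
stationary points that contains $\hat f_n$. So it covers any search that finds
the consistent root, and it shows that every $c>d$ is consistent if
$k=k_n\to\infty$ with $k_n=o(n)$. Parts (2) and (3) concern the best local
maximum, which a given run of the \textsc{em} algorithm may well miss. We have
not determined the limiting probability of overestimation at $c=c_k$, which for
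\textsc{bic} is the case $(d,k)=(1,3)$ or $(2,6)$.

\end{document}
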